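# Maxisets of hereditary rules under sums and shifts, application to comparing tree and thresholding procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard tree rule has the largest maxiset among limited hereditary rules, and this maxiset contains the one of thresholding. We ask whether the extra functions are still well estimated once they are added together or translated. We show that the hard tree maxiset is not a vector space, and we identify its linear span as the maxiset of another tree rule.

Our main result holds for every bounded compactly supported wavelet. If one of these tree rules attains the rate at $f$ in two bases which differ by a shift of $1/3$, then so does hard thresholding. For regular wavelets and for the Haar wavelet, the shifts with this property are exactly those whose binary digits have bounded runs. Consequently, for every function and almost every position of the origin, no limited hereditary rule attains the rate unless thresholding does. The proof shows that the wavelets of the two bases which are supported in a given interval form a frame of that interval modulo polynomials, with bounds independent of the interval.

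*Key Words and Phrases:* maxiset, hereditary rule, tree-Besov space, shifted dyadic grids, free knot splines.
*AMS Subject Classification:* 62G05, 62G20, 42C40, 41A15.

## 1 Introduction

This paper has two purposes. We first describe the linear structure of the maxiset of the hard tree rule. We then determine what is left of its advantage over thresholding when the origin of the wavelet basis is moved.

The maxiset of a procedure is the set of all functions that it estimates at a given rate. Throughout, $s>0$, $r=2/(1+2s)$, $t_\epsilon=\epsilon\sqrt{\log(1/\epsilon)}$ and

$$MS(\hat f_\epsilon)=\{f\in\mathbb L_2:\ \mathbb E\|\hat f_\epsilon-f\|_2^2=O(t_\epsilon^{2-r})\text{ as }\epsilon\to0\}.$$

The maxiset $\mathcal M^H$ of hard thresholding is the intersection of a Besov space and a weak Besov space ([Cohen et al., 2001], [Kerkyacharian and Picard, 2000]). [Autin et al., 2004] found the same maxiset for several Bayes rules. To go further, they introduced *hereditary* rules, which may keep a small coefficient when one of its descendants is large. The ideal maxiset $\mathcal M^T$ of limited hereditary rules involves a new tree-Besov space, and it is reached by their hard tree rule. [Autin, 2008] extended this rule beyond the Haar basis, and left open whether the inclusion $\mathcal M^H\subset\mathcal M^T$ is strict. A whole family of tree rules is compared in [Autin et al., 2011]. In all these works the basis is fixed once and for all.

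The set $\mathcal M^H$ is a vector space, and for regular wavelets it does not depend on the basis. One might expect the same of $\mathcal M^T$, whose definition resembles that of the basis independent oscillation spaces of [Jaffard, 2005]. Both properties fail.

In sections 3 and 4 we prove that $\mathcal M^T$ is strictly larger than $\mathcal M^H$ and is not stable under addition. Its span is $\mathcal M^T+\mathcal M^H$, which is the maxiset of a rule obtained from the hard tree rule by changing one maximum into a sum.

Section 5 contains the main result. Writing $[\tau]$ for the basis translated by $\tau$, we prove that

$$\mathcal M^T[0]\cap\mathcal M^T[1/3]=\mathcal M^H[0]\cap\mathcal M^H[1/3]. \tag{1}$$

So *every* function on which the tree rule beats thresholding leaves the tree maxiset after one fixed translation. Each such function also leaves it after almost every translation. In section 6 we find all the shifts that can replace $1/3$ in (1). The Appendix treats rates with other logarithmic factors.

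The form of (1) is modelled on the theorem of [Mei, 2003] that BMO is the intersection of two translates of dyadic BMO (see also [Garnett and Jones, 1982]), and our arithmetic condition on the shift is his. That theorem rests on the fact that each interval lies in a comparable interval of one of the two grids. This fact could also be used here for the Haar basis. For general wavelets we replace it by a frame inequality (Proposition 2), which to our knowledge is new.

## 2 Model, tree rules

### 2.1 Model

We observe $X_\epsilon(dt)=f(t)dt+\epsilon W(dt)$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, with $0<\epsilon<1/e$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$.

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis ([Daubechies, 1992]). We assume that they are real, bounded and supported in $[-a,a]$, where $a\ge1$ is an integer. Let $d\geq 1$ be the smallest integer with $\int x^d\psi(x)dx\ne0$, and put $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$. No smoothness is assumed unless stated.

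For each $\tau$, the constant $1$ and the periodizations of the $\psi_{jk}(\cdot-\tau)$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis $\Psi[\tau]$ of $\mathbb L_2(\mathbb T)$. The coefficients of $f$ in this basis are

$$\beta^\tau_{jk}=\int_{\mathbb R}f(x)\psi_{jk}(x-\tau)\,dx.$$

Every object defined below depends on the basis, and we append $[\tau]$ when this matters. We identify $(j,k)$ with the interval $I=[k2^{-j},(k+1)2^{-j})$ and $f$ with its coefficients. The observations become $y_I=\beta_I+\epsilon Z_I$, with $Z_I$ i.i.d. $\mathcal N(0,1)$.

### 2.2 Classes of estimators

A *chain* is a family of dyadic intervals totally ordered by inclusion. Let $\mathcal I_\lambda=\{I:|I|>\lambda^2\}$. For a sequence $x$ and $I\in\mathcal I_\lambda$, consider the three seminorms

$$\nu^H_I(x)=|x_I|,\qquad \nu^T_I(x)=\max_{I'}|x_{I'}|,\qquad \nu^P_I(x)=\max_\Gamma\Big(\sum_{I'\in\Gamma}x_{I'}^2\Big)^{1/2}.$$

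Here $I'$ runs over the subintervals of $I$ in $\mathcal I_\lambda$, including $I$, and $\Gamma$ runs over the chains of such intervals. For $\star\in\{H,T,P\}$, put

$$K^\star_\lambda(x)=\{I\in\mathcal I_\lambda:\ \nu_I^\star(x)>\lambda\}.$$

These sets decrease as $\lambda$ increases, and $K^H_\lambda\subset K^T_\lambda\subset K^P_\lambda$. The last two are trees: they contain the ancestors of their elements.

**Definition 1.** *Fix $m\ge11$ and let $\lambda_\epsilon=mt_\epsilon$. The rule $\hat f^\star$ keeps the empirical coefficient of the constant function and the $y_I$ with $I\in K^\star_{\lambda_\epsilon}(y)$, and sets the others to zero.*

Thus $\hat f^H$ is hard thresholding and $\hat f^T$ is the hard tree rule. We call $\hat f^P$ the **path rule**.

**Remark:** If $I'$ and $I''$ are the children of $I$, the hard tree rule computes $\nu_I^2=\max(y_I^2,\nu_{I'}^2,\nu_{I''}^2)$. The path rule computes $\nu_I^2=y_I^2+\max(\nu_{I'}^2,\nu_{I''}^2)$. ◇

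**Definition 2** ([Autin et al., 2004]). *A rule with coefficients $\gamma_Iy_I$, $\gamma_I\in[0,1]$, is* **limited and hereditary** *if, for some constant $\gamma<1$, $\gamma_I>\gamma$ implies $I\in K^T_{\lambda_\epsilon}(y)$.*

## 3 Maxisets of the three rules

### 3.1 Functional spaces

**Definition 3.** *The discarded energy of $f$ is*

$$D^\star_f(\lambda)=\sum_{I\notin K^\star_\lambda(\beta)}\beta_I^2 .$$

*We write $f\in\mathcal M^\star$ if $\sup_{\lambda>0}\lambda^{r-2}D^\star_f(\lambda)<\infty$.*

The functions $D_f^\star$ are nondecreasing, and $\mathcal M^H\subset\mathcal M^T\subset\mathcal M^P$.

The Besov space $\mathcal B=\mathcal B^{s/(1+2s)}_{2,\infty}$ and the weak Besov space $W_r$ are defined respectively by

$$\sum_{I\notin\mathcal I_\lambda}\beta_I^2=O(\lambda^{2-r}),\qquad \sum_I\beta_I^2\,1\{|\beta_I|\le\lambda\}=O(\lambda^{2-r}).$$

So $\mathcal M^H=\mathcal B\cap W_r$. The tree-Besov space $W_r^T$ of [Autin et al., 2004] is defined by

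$$\sum_{I\in\mathcal I_\lambda}\beta_I^2\,1\{\nu_I^T(\beta)\le\lambda/2\}=O(\lambda^{2-r}).$$

Adding $\sum_{I\notin\mathcal I_\lambda}\beta_I^2$ to this sum gives a quantity between $D^T_f(\lambda/2)$ and $D_f^T(\lambda)$. Hence $\mathcal M^T=\mathcal B\cap W_r^T$. By Theorems 1 and 4 of that paper, the maxiset of every limited hereditary rule is contained in $\mathcal M^T$.

**Definition 4.** *Let $\sigma_N(f)^2$ be the infimum of $\sum_{I\notin S}\beta_I^2$ over the unions $S$ of $N$ chains. We write $f\in W_r^P$ if $\sigma_N(f)=O(N^{-s})$.*

This is a vector space, since $\sigma_{2N}(f+g)\le\sigma_N(f)+\sigma_N(g)$. It contains $W_r$, because single intervals are chains and the best $N$-term error of an element of $W_r$ is $O(N^{-s})$ (see [DeVore, 1998]). We often use the identity $2sr=2-r$.

Let $N_f(\lambda)$ be the number of leaves of the tree $K^P_\lambda(\beta)$.

**Lemma 1.** *For every $f$,*

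$$N_f(\lambda)\le N_f(2\lambda)+\lambda^{-2}D^P_f(2\lambda). \tag{2}$$

*Moreover $\mathcal M^P=\mathcal B\cap W_r^P$, and for $f$ in this space, as $\lambda\to0$,*

$$N_f(\lambda)=O(\lambda^{-r}),\qquad |K^P_\lambda(\beta)|=O(\lambda^{-r}\log(1/\lambda)). \tag{3}$$

**Proof:** The leaves of $K^P_\lambda$ are disjoint intervals, so at most $N_f(2\lambda)$ of them belong to $K^P_{2\lambda}$. Each of the others is the root of a subtree which lies outside $K^P_{2\lambda}$ and has energy larger than $\lambda^2$. This proves (2).

Let $f\in\mathcal M^P$. Clearly $f\in\mathcal B$. Since $N_f(\lambda)=0$ for $\lambda\ge1$, iterating (2) gives the first part of (3). The tree $K^P_\lambda$ is a union of $N_f(\lambda)$ chains of length $O(\log(1/\lambda))$. This gives the second part of (3). It also shows that $\sigma_N(f)^2\le D_f^P(\lambda)$ for $N\ge N_f(\lambda)$, so $f\in W_r^P$.

Conversely, let $f\in\mathcal B\cap W_r^P$ and $\lambda<1$. Choose $N=\lceil\lambda^{-r}\rceil$ chains outside which the energy is $O(\lambda^{2-r})$. On one chain, the intervals of $\mathcal I_\lambda\setminus K^P_\lambda$ are contained in the largest of them, so their total energy is at most $\lambda^2$. Hence $D^P_f(\lambda)\le N\lambda^2+O(\lambda^{2-r})=O(\lambda^{2-r})$. □

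### 3.2 Risk bounds

**Theorem 1.** *For $\star\in\{H,T,P\}$, we have $MS(\hat f^\star)=\mathcal M^\star$.*

The first two cases are due to the authors quoted in the Introduction, and the argument for the third is the usual one. The theorem follows from (3), the inclusion $K^\star_\lambda\subset K^P_\lambda$ and the next proposition.

**Proposition 1.** *For $\epsilon$ small enough and $\lambda=\lambda_\epsilon$,*

$$\tfrac12D^\star_f(\lambda/2)\le\mathbb E\|\hat f^\star-f\|_2^2\le D^\star_f(2\lambda)+\epsilon^2|K^\star_{\lambda/2}(\beta)|+C(1+\|f\|_2^2)\epsilon^2 .$$

**Proof:** The set $\mathcal I_\lambda$ has $q$ levels, with $2^q\le2\epsilon^{-2}$. It has fewer than $2^q$ maximal chains, each of length $q$. Let $\Omega$ be the event that $\epsilon^2\sum_{I\in\Gamma}Z_I^2\le\lambda^2/4$ for all of them. Since $\mathbb Ee^{Z_I^2/4}=\sqrt2$,

$$\mathbb P(\Omega^c)\le2^{3q/2}\epsilon^{m^2/16}=O(\epsilon^4).$$

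On $\Omega$ we have $|\nu^\star_I(y)-\nu^\star_I(\beta)|\le\lambda/2$, and therefore

$$K^\star_{2\lambda}(\beta)\subset K^\star_\lambda(y)\subset K^\star_{\lambda/2}(\beta).$$

This gives the lower bound, and the upper bound on $\Omega$. The loss is always at most $\|f\|_2^2$ plus $\epsilon^2$ times a $\chi^2$ variable with $2^q$ degrees of freedom. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C(1+\|f\|_2^2)\epsilon^2$. □

## 4 Is the hereditary maxiset a vector space?

### 4.1 Its linear span

**Theorem 2.** *The linear span of $\mathcal M^T$ is $\mathcal M^T+\mathcal M^H=\mathcal M^P$.*

**Proof:** By Lemma 1, $\mathcal M^P$ is a vector space containing $\mathcal M^T$. Given $f\in\mathcal M^P$, it is enough to find $g\in\mathcal M^H$ such that $f+g\in\mathcal M^T$.

For $n\ge1$, the tree $K_n=K^P_{2^{-n}}(\beta)$ lies in the levels $j\le2n-1$. Inside each of its leaves choose one interval of level $2n-1$, and let $S_n$ be the set of chosen intervals. By (3), $|S_n|=O(2^{nr})$. For $I\in S_n$, put $g_I=\pm2^{1-n}$, with the sign of $\beta_I$ (either sign if $\beta_I=0$). The other coefficients of $g$ are zero.

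The set $K^H_{2^{-n}}(g)$ contains $S_1\cup\dots\cup S_n$, so

$$D^H_g(2^{-n})\le\sum_{i>n}4^{1-i}|S_i|=O(2^{-n(2-r)}).$$

Since $|\beta_I+g_I|\ge|g_I|$, the tree $K^T_{2^{-n}}(\beta+g)$ contains $K^H_{2^{-n}}(g)$. In particular it contains $S_n$, and hence $K_n$. Therefore

$$D^T_{f+g}(2^{-n})\le2D^P_f(2^{-n})+2D^H_g(2^{-n})=O(2^{-n(2-r)}).$$

By monotonicity, both estimates extend to all $\lambda$. □

### 4.2 The cost of a sum

**Theorem 3.** *There exist $u$ and $v$ such that*

$$v\in\mathcal M^H,\qquad u+v\in\mathcal M^T\setminus\mathcal M^H,\qquad u\notin\mathcal M^T.$$

*Hence $\mathcal M^H\subsetneq\mathcal M^T\subsetneq\mathcal M^P$, and $\mathcal M^T$ is not a vector space.*

*At every $f\in\mathcal M^P$, the risks of $\hat f^H$ and $\hat f^T$ are $O((\epsilon\log(1/\epsilon))^{2-r})$. One can choose $u$ and $v$ so that, along a sequence $\epsilon_n\to0$, this order is reached by $\hat f^H$ at $u+v$ and by $\hat f^T$ at $u$.*

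**Proof:** Take integers such that

$$j_{n+1}>(1+2s)j_n,\qquad 1\le L_n\le2sj_n,\qquad L_n\uparrow\infty. \tag{4}$$

Put $\rho_n=2^{-j_n/r}$ and $\mu_n=\rho_nL_n^{-1/2}$. Block $n$ consists of the $2^{j_n}$ disjoint chains

$$\{(j_n+i,\,2^ik):\ 0\le i\le L_n\},\qquad 0\le k<2^{j_n}.$$

On each chain, $u$ has coefficient $\mu_n$ for $i<L_n$, and $v$ has coefficient $\rho_n$ at the end $i=L_n$. All other coefficients are zero. Different blocks occupy different levels, and block $n$ lies in $\mathcal I_\lambda$ when $\lambda<\rho_n$. Both $u$ and $v$ have energy $\rho_n^{2-r}$ in block $n$.

If $\rho_n>\lambda$, the ends of the chains of block $n$ belong to $K^H_\lambda(v)$, and the whole block belongs to $K^T_\lambda(u+v)$. The other blocks have total energy $O(\lambda^{2-r})$. So $v\in\mathcal M^H$ and $u+v\in\mathcal M^T$.

On the other hand, no coefficient of $u$ of level at least $j_n$ exceeds $\mu_n$. Consequently

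$$\min\{D^T_u(\mu_n),\,D^H_{u+v}(\mu_n)\}\ge\rho_n^{2-r}=(\mu_n\sqrt{L_n})^{2-r}.$$

This proves the first assertion. With $L_n=\lfloor2sj_n\rfloor$ and $\lambda_{\epsilon_n}=2\mu_n$, Proposition 1 turns it into the announced lower bounds.

Finally let $f\in\mathcal M^P$, $\lambda=\lambda_\epsilon$ and $\mu=2\lambda\sqrt{\log(1/\epsilon)}$. As $K^P_\mu\subset\mathcal I_{2\lambda}$, we get from (3)

$$D^T_f(2\lambda)\le D^H_f(2\lambda)\le D^P_f(\mu)+4\lambda^2|K^P_\mu(\beta)|=O(\mu^{2-r}).$$

The upper bounds now follow from Proposition 1 and (3). □

## 5 Does the gain survive a shift of the basis?

### 5.1 Main results

**Definition 5.** *A shift $\tau$ is* **far** *if $\inf_{j\ge0}\operatorname{dist}(2^j\tau,\mathbb Z)>0$, that is, if the runs of equal digits in its binary expansion have bounded length.*

**Definition 6.** *Let $\Sigma_N$ be the set of functions which are polynomials of degree less than $d$ on each arc of some partition of $\mathbb T$ into at most $N$ arcs. We write $f\in\mathcal S^s$ if $\operatorname{dist}(f,\Sigma_N)=O(N^{-s})$ in $\mathbb L_2$.*

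The free knot spline space $\mathcal S^s$ involves no dyadic grid.

**Theorem 4.** *Let $\tau$ be far. There is $C=C(\psi,\tau)$ such that, for all $f\in\mathbb L_2(\mathbb T)$ and $N\ge1$,*

$$\operatorname{dist}(f,\Sigma_{2N})\le C\big(\sigma_N[0](f)+\sigma_N[\tau](f)\big). \tag{5}$$

*Moreover*

$$W^P_r[0]\cap W^P_r[\tau]=\mathcal S^s=\bigcap_{\theta\in\mathbb T}W_r[\theta]. \tag{6}$$

*In particular, the set $\mathcal M^\star[0]\cap\mathcal M^\star[\tau]$ is the same for $\star=H,T,P$.*

**Corollary 1.** *For every $f\in\mathbb L_2(\mathbb T)$ there is a Lebesgue null set of shifts outside which the following holds. If the path rule or any limited hereditary rule attains the rate $t_\epsilon^{2-r}$ at $f$ in the basis $\Psi[\theta]$, then so does hard thresholding in that basis.*

**Remark:** For the Haar wavelet, each basis function belongs to $\Sigma_3$, so $W_r[\theta]=\mathcal S^s$ for all $\theta$. The same equality is classical for sufficiently regular wavelets (see [DeVore, 1998]). In both cases $\mathcal B$ is translation invariant. Then (1) says that the thresholding maxiset is exactly the intersection of two translates of the hard tree maxiset. ◇

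**Remark:** These results concern rules computed in one basis at a time. They do not determine the maxiset of an average of tree rules over shifts, as in the cycle spinning of [Coifman and Donoho, 1995]. ◇

Theorem 4 rests on two propositions. For a bounded open interval $J\subset\mathbb R$ and $f\in\mathbb L_2(J)$, let $E(f,J)$ be the distance in $\mathbb L_2(J)$ from $f$ to the polynomials of degree less than $d$. Put

$$R(f,J)^2=\sum_{\theta\in\{0,\tau\}}\ \sum_{j\ge0,\,k\in\mathbb Z}(\beta^\theta_{jk})^2\;1\big\{\theta+2^{-j}[k-a,k+a]\subset J\big\}.$$

**Proposition 2.** *If $\tau$ is far, there is $C=C(\psi,\tau)$ such that, for every open interval $J$ of length at most $1$ and every $f\in\mathbb L_2(J)$,*

$$2^{-1/2}R(f,J)\le E(f,J)\le C\,R(f,J).$$

**Proposition 3.** *Let $b\ge0$ and let $N_n\asymp2^{nr}(n+1)^b$ be integers. If $\operatorname{dist}(f,\Sigma_{N_n})^2=O(4^{-n}N_n)$, then in every basis $\Psi[\theta]$,*

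$$\sum_I\min(\beta_I^2,4^{-n})=O(4^{-n}N_n).$$

### 5.2 Proof of the frame inequality

We first show that only polynomials can be orthogonal to the wavelets of both bases. A related fact is that a compactly supported function cannot generate a shift-invariant space with extra translation invariance ([Aldroubi et al., 2010]). We need a local statement, uniform in the shift.

**Lemma 2.** *There are integers $n$ and $M$, depending only on $a$, with the following property. If $\theta\in(0,1)$ is not a dyadic rational, then*

$$\sum_{l=0}^n(-1)^l\binom nl\phi(\cdot-l)$$

*lies in the closed span of those $\psi_{jk}$ and $\psi_{jk}(\cdot-\theta)$, $j\ge0$, which are supported in $[-M,M]$.*

**Proof of the lemma:** To a compactly supported $g\in\mathbb L_2(\mathbb R)$ associate the Laurent polynomial

$$A_g(z)=\sum_kz^k\int g(x)\phi(x-k)\,dx .$$

Translating $g$ by $1$ multiplies $A_g$ by $z$. Let $\mathcal G$ be the complex linear span of the $\psi_{jk}(\cdot-\theta)$, $j\ge0$, $0\le k<2^j$.

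*Step 1: the $A_g$, $g\in\mathcal G$, have no common zero in $\mathbb C\setminus\{0,1\}$.* Suppose that $z=e^{i\zeta}\ne1$ is one, with $\zeta\in\mathbb C$. The function $G=\sum_kz^k\phi(\cdot-k)$ is locally square integrable and nonzero, and $G(\cdot+1)=zG$. Since $\int Gg=A_g(z)$, its integral against $\psi_{jk}(\cdot-\theta)$ vanishes for all $j\ge0$ and $k\in\mathbb Z$.

Expanding $G$ locally in the shifted basis therefore gives $G=\sum_kc_k\phi(\cdot-\theta-k)$, where $c_k=\int G\,\phi(\cdot-\theta-k)=c_0z^k$. This means that

$$G=c_0\,G(\cdot-\theta).$$

The periodic function $e^{-i\zeta x}G(x)$ has Fourier coefficients $\hat\phi(\zeta+2\pi l)$, $l\in\mathbb Z$, where $\hat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$ is entire. Hence

$$c_0e^{-i\theta\xi}=1\quad\text{for all }\xi\in\zeta+2\pi\mathbb Z\text{ with }\hat\phi(\xi)\ne0. \tag{7}$$

Such a $\xi$ exists because $G\neq 0$, and $\xi\ne0$ because $z\ne1$. The refinement equation reads $\hat\phi(\xi)=m_0(\xi/2)\hat\phi(\xi/2)$, with $m_0$ a $2\pi$-periodic trigonometric polynomial. It gives

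$$\hat\phi(\xi+2\pi2^q)=\hat\phi(2\pi+2^{-q}\xi)\prod_{j=1}^qm_0(2^{-j}\xi).$$

The product is a factor of $\hat\phi(\xi)$, so it is nonzero. The first factor is nonzero for large $q$, since the zeros of $\hat\phi$ are isolated. Applying (7) to $\xi$ and to $\xi+2\pi2^q$ yields $2^q\theta\in\mathbb Z$, a contradiction.

*Step 2: a Bézout identity.* Let $c=2a+2$. For $g\in\mathcal G$, $z^cA_g$ is a polynomial of degree at most $2c$. Choose a nonzero one, $p_1$. A complex vector space is not a finite union of proper subspaces. So by Step 1 there is another one, $p_2$, which vanishes at no root of $p_1$ outside $\{0,1\}$.

The greatest common divisor of $p_1$ and $p_2$ then divides $z^{2c}(1-z)^{2c}$, whence

$$z^{2c}(1-z)^{2c}=q_1p_1+q_2p_2,\qquad \deg q_1,\deg q_2\le6c.$$

With $n=2c$, we obtain $(1-z)^n=A_g$, where $g$ is a finite combination of translates of elements of $\mathcal G$ by integers in $[-c,5c]$. The expansion of $g$ in the unshifted basis reads

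$$\sum_{l=0}^n(-1)^l\binom nl\phi(\cdot-l)=g-\sum_{j\ge0,k}\Big(\int g\,\psi_{jk}\Big)\psi_{jk}.$$

All the wavelets occurring on the right are supported in an interval depending only on $a$. □

**Lemma 3.** *Suppose that $v-u$ is not a dyadic rational. Let $U$ be a bounded open interval and $F\in\mathbb L_2(U)$. Assume that $F$ is orthogonal to $\psi_{jk}(\cdot-\theta)$ whenever $\theta\in\{u,v\}$, $j\ge0$ and $\theta+2^{-j}[k-a,k+a]\subset U$. Then $F$ is a polynomial of degree less than $d$.*

**Proof of the lemma:** We may take $u=0$. Extend $F$ by zero, and put $\phi_{qk}=2^{q/2}\phi(2^q\cdot-k)$ and $\alpha_{qk}=\int F\phi_{qk}$. Fix a compact interval $U'\subset U$.

Apply Lemma 2 with $\theta$ the fractional part of $2^qv$, and substitute $2^qx-k$ for $x$. The wavelets which appear belong to our two systems, and are supported within $M2^{-q}$ of $k2^{-q}$. So, for large $q$,

$$\sum_{l=0}^n(-1)^l\binom nl\alpha_{q,k+l}=0$$

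whenever $k2^{-q}$ lies in a fixed neighbourhood of $U'$. On this range, $\alpha_{qk}$ is a polynomial in $k$ of degree less than $n$.

Let $F_q=\sum_k\alpha_{qk}\phi_{qk}$ and let $h>0$ be a dyadic rational. For large $q$, the $n$-th difference $\Delta_h^nF_q(x)$ vanishes when $[x,x+nh]\subset U'$. Since $F_q\to F$ in $\mathbb L_2$, the same holds almost everywhere for $F$. Dividing by $h^n$ and letting $h\to0$, we find that $F^{(n)}=0$ in the sense of distributions. Thus $F$ is a polynomial on $U$.

If its degree were $d'\ge d$, its integral against $\psi_{jk}$ would be a nonzero polynomial in $k$ of degree $d'-d$. For large $j$, this integral vanishes at more than $d'-d$ values of $k$, which is impossible. □

Compactness makes this quantitative. For an open interval $Q$, let $Q^*$ be the concentric open interval of length $5|Q|/4$.

**Lemma 4.** *Let $\tau$ be far and $\eta>0$. There is $C_\eta$ such that, for all $Q$ with $|Q|\le1$ and all $f\in\mathbb L_2(Q^*)$,*

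$$E(f,Q)\le C_\eta R(f,Q^*)+\eta E(f,Q^*).$$

**Proof of the lemma:** Let $\Theta\subset\mathbb T$ be the closure of $\{2^q\tau:q\ge0\}$. It is stable under doubling and does not contain $0$, so it contains no dyadic rational.

Choose $q\ge0$ with $\rho=2^q|Q|\in[1,2)$, and rescale $Q$ onto $(0,1)$ by an isometry of $\mathbb L_2$. The wavelets of level at least $q$ of the two bases become

$$\rho^{1/2}\psi_{jk}(\rho\,\cdot-u),\qquad\rho^{1/2}\psi_{jk}(\rho\,\cdot-v),\qquad j\ge0,\ k\in\mathbb Z,$$

with $u,v\in[0,1]$ and $v-u\in\Theta$ modulo $1$. It suffices to prove the inequality for $Q=(0,1)$ and these systems, uniformly over the compact set of such triples $(\rho,u,v)$ with $\rho\in[1,2]$.

Suppose that no constant works. Subtracting a polynomial of degree less than $d$ changes none of the three terms. So there are triples $(\rho_n,u_n,v_n)$ and functions $f_n$, extended by zero outside $Q^*$, such that

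$$\|f_n\|_2=E(f_n,Q^*)=1,\qquad R_n(f_n,Q^*)\to0,\qquad E(f_n,Q)>\eta.$$

Here $R_n$ is computed with the $n$-th pair of systems. Along a subsequence, the triples converge and $f_n$ converges weakly to some $F$. Each wavelet depends continuously on the parameters in $\mathbb L_2$, and $Q^*$ is open. Hence, after a dilation, $F$ satisfies the assumptions of Lemma 3. It is therefore a polynomial of degree less than $d$ on $Q^*$.

Now fix $j_1$ with $2a2^{-j_1}<1/8$, and expand $f_n$ in its first system, starting from the scaling functions of level $j_1$. Every wavelet of level at least $j_1$ whose support meets $Q$ is counted in $R_n(f_n,Q^*)$. So the wavelet part tends to zero in $\mathbb L_2(Q)$. On $Q$, the scaling part has a bounded number of terms, each of which converges in $\mathbb L_2$. Thus $f_n\to F$ strongly in $\mathbb L_2(Q)$. Then $E(f_n,Q)\to0$, a contradiction. □

**Proof of Proposition 2:** The first inequality follows from Bessel's inequality and the vanishing moments.

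For the second we use the classical chaining of local polynomial approximations along a Whitney covering. Choose coordinates in which $J=(0,h)$. Put $Q_0=(h/4,3h/4)$ and $Q_n=(2^{-n-2}h,2^{-n}h)$ for $n\ge1$, and let $Q_{-n}$ be the reflection of $Q_n$ about $h/2$. These intervals cover $J$. The $Q_n^*$ are contained in $J$, and no point belongs to more than nine of them.

Let $P_n$ be the best polynomial on $Q_n$, and $\delta_n=E(f,Q_n)$. For $n\ge0$, the norm of $P_{n+1}-P_n$ in $\mathbb L_2(2^{-n-2}h,2^{-n-1}h)$ is at most $\delta_n+\delta_{n+1}$. By equivalence of norms on polynomials,

$$\sup_{[0,2^{-n-1}h]}|P_{n+1}-P_n|\le C(2^{-n}h)^{-1/2}(\delta_n+\delta_{n+1}).$$

It follows that

$$\|f-P_0\|_{\mathbb L_2(Q_n)}\le\delta_n+C\sum_{0\le i<n}2^{-(n-i)/2}(\delta_i+\delta_{i+1}),$$

and symmetrically for $Q_{-n}$. Young's convolution inequality gives $E(f,J)^2\le C_0\sum_n\delta_n^2$, where $C_0$ depends only on $d$. By Lemma 4 and the bounded overlap,

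$$E(f,J)^2\le18\,C_0\big(C_\eta^2R(f,J)^2+\eta^2E(f,J)^2\big).$$

It remains to choose $\eta$ with $18C_0\eta^2\le1/2$. □

### 5.3 Proof of the main results

**Proof of Proposition 3:** This is a standard Bernstein type argument (see [DeVore, 1998]). We give it because $\psi$ need not be smooth.

Let $g$ be a polynomial of degree less than $d$ on an arc of length $h$, and zero elsewhere. Then $\|g\|_\infty\le Ch^{-1/2}\|g\|_2$. By the vanishing moments, $g$ has at most $2(2a+1)$ nonzero coefficients at level $j$. As $\psi$ is bounded, each of them is at most

$$C\|g\|_2\min\{(2^jh)^{1/2},(2^jh)^{-1/2}\}.$$

Fix $0<p<\min(r,1)$. We get $\sum_I|g_I|^p\le C\|g\|_2^p$. Summing over arcs and using Hölder's inequality,

$$\sum_I|g_I|^p\le CN^{1-p/2}\|g\|_2^p\qquad\text{for all }g\in\Sigma_N.$$

Choose $g_n\in\Sigma_{N_n}$ with $\|f-g_n\|_2^2=O(4^{-n}N_n)$. Applying the last inequality to $g_0$ and to the differences $g_i-g_{i-1}$ gives

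$$\sum_I|(g_n)_I|^p\le C\sum_{i\le n}N_i2^{-ip}=O(N_n2^{-np}),$$

because $p<r$. Finally,

$$\sum_I\min(\beta_I^2,4^{-n})\le2\|f-g_n\|_2^2+2\cdot2^{-n(2-p)}\sum_I|(g_n)_I|^p=O(4^{-n}N_n).\qquad\square$$

**Proof of Theorem 4:** Take $N$ chains in each of the two bases. The closures of the intervals of a chain have a common point. So to each chain in $\Psi[\theta]$ corresponds a point which belongs to $\theta+2^{-j}[k-a,k+a]$ for all $(j,k)$ in the chain.

These points cut $\mathbb T$ into at most $2N$ open arcs $J$. A coefficient counted in some $R(f,J)$ belongs to none of the chains of its basis, and it is counted only once. Summing the square of the inequality of Proposition 2 over the arcs, and then optimizing over the chains, we obtain (5).

By (5), and by Proposition 3 with $b=0$,

$$W_r^P[0]\cap W_r^P[\tau]\subset\mathcal S^s\subset\bigcap_\theta W_r[\theta]\subset W_r^P[0]\cap W_r^P[\tau].$$

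This is (6). Intersecting with $\mathcal B[0]\cap\mathcal B[\tau]$ and using Lemma 1, we get $\mathcal M^P[0]\cap\mathcal M^P[\tau]\subset\mathcal M^H[0]\cap\mathcal M^H[\tau]$. The last assertion follows. □

**Remark:** The only property of chains used for (5) is the existence of a common point. So (5) also holds for the tree of [Autin, 2008], which is built from nested supports. ◇

**Proof of Corollary 1:** If $f\in\mathcal S^s$, then by (6), $f\in\mathcal M^P[\theta]$ implies $f\in\mathcal M^H[\theta]$ for every $\theta$.

Otherwise, let $X=\{\theta:f\in W_r^P[\theta]\}$. It is a Borel set, because $\theta\mapsto\sigma_N[\theta](f)$ is continuous. If $X$ had positive measure, $X-X$ would contain a neighbourhood of $0$ by Steinhaus's theorem. It would then contain a far shift $2^{-q}/3$. Theorem 4, applied to a translate of $f$, would give $f\in\mathcal S^s$. So $X$ is null. For $\theta\notin X$, none of the rules considered attains the rate. □

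## 6 Which shifts destroy the gain?

In this section we make the following assumption.

(R) *Either $\psi$ is the Haar wavelet, or $\psi$ is Hölder continuous of some order $\kappa$ with $s<\kappa<d$.*

Under (R), $\mathcal B[\theta]$ is the usual Besov space of smoothness $s/(1+2s)<\min(s,1/2)$ (see [DeVore, 1998]). In particular it does not depend on $\theta$.

**Theorem 5.** *Under (R), we have $\mathcal M^T[0]\cap\mathcal M^T[\tau]=\mathcal M^H[0]\cap\mathcal M^H[\tau]$ if and only if $\tau$ is far.*

**Remark:** Far shifts form a null set. So the gain on a given function is lost for almost every shift, although for almost every shift some function keeps it. ◇

**Proof:** By Theorem 4, we need only consider $\tau$ which is not far, so that $\liminf_j\operatorname{dist}(2^j\tau,\mathbb Z)=0$. We take $w=u+v$ as in the proof of Theorem 3, with $L_n=2^n$. Then $w\in\mathcal M^T[0]\setminus\mathcal M^H[0]$. We shall choose the $j_n$ so that $w(\cdot+\tau)\in\mathcal M^T[0]$, which means $w\in\mathcal M^T[\tau]$.

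All coefficients below are taken in $\Psi[0]$, and $\|\cdot\|_r$ is their $\ell^r$ quasi-norm. We use two facts.

a) If $F$ is a finite combination of basis functions, then $\|F(\cdot+\delta)-F\|_r\to0$ as $\delta\to0$. Indeed, each coefficient is continuous in $\delta$, and the $\ell^r$ tails are small uniformly in $\delta$. In the Haar case, level $j$ has $O(1)$ nonzero coefficients, of size $O(2^{-j/2})$. In the other case it has $2^j$ coefficients of size $O(2^{-j(\kappa+1/2)})$, and $r(\kappa+1/2)>1$.

b) If $G$ has mean zero, the coefficients of $2^{-js}G(2^j\cdot)$ are those of $G$, moved $j$ levels down, multiplied by $2^{-j/r}$ and repeated $2^j$ times. So this operation preserves $\|\cdot\|_r$.

Block $n$ of $w$ is $2^{-j_ns}F_n(2^{j_n}\cdot)$, where $F_n$ has coefficient $L_n^{-1/2}$ at $(i,0)$ for $i<L_n$, and coefficient $1$ at $(L_n,0)$. Therefore $w(\cdot+\tau)=w+g$, where $g=\sum_ng_n$ and

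$$g_n=2^{-j_ns}G_n(2^{j_n}\cdot),\qquad G_n=F_n(\cdot+2^{j_n}\tau)-F_n.$$

The function $F_n$ does not depend on $j_n$. By a) and b), we can choose the $j_n$ inductively, large and with $2^{j_n}\tau$ close to an integer, so that (4) holds and

$$\|g_n\|_r\le2^{-n},\qquad\sum_k\big|(g_1+\dots+g_n)_{j_n+L_n,\,k}\big|^r\le2^{-n}.$$

Then $\|g\|_r<\infty$. The second inequality also holds with $g$ in place of $g_1+\dots+g_n$, since the later terms live on finer levels.

Call a chain of block $n$ *spoiled* if $|g_I|>\rho_n/2$ at its end $I$. There are at most $2^{r-n}\rho_n^{-r}$ such chains, and $\sum|w_I|^r\le2\rho_n^rL_n^{1-r/2}$ on each. So the part $w'$ of $w$ carried by spoiled chains satisfies

$$\|w'\|_r^r\le C\sum_n2^{-nr/2}<\infty.$$

Write the coefficients of $w(\cdot+\tau)$ as $\beta=x+x'$, where $x=w-w'$ and $x'=w'+g\in\ell^r$. If $\rho_n>2\lambda$, every unspoiled chain of block $n$ lies in $K_\lambda^T(\beta)$. If $I\in\mathcal I_\lambda\setminus K_\lambda^T(\beta)$, then $|\beta_I|\le\lambda$, and hence $|\beta_I|\le|x_I|+\min(|x'_I|,\lambda)$. It follows that

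$$\sum_{I\in\mathcal I_\lambda\setminus K^T_\lambda(\beta)}\beta_I^2\le4\sum_{\rho_n\le2\lambda}\rho_n^{2-r}+2\lambda^{2-r}\|x'\|_r^r=O(\lambda^{2-r}).$$

The energy outside $\mathcal I_\lambda$ is also $O(\lambda^{2-r})$, because $\mathcal B$ is translation invariant. So $w(\cdot+\tau)\in\mathcal M^T[0]$. □

## 7 Appendix

By Theorem 3, the advantage of the tree rules over thresholding is a power of the logarithm. We check here that a far shift removes all of this power.

**Theorem 6.** *Let $\tau$ be far and $b\ge0$. Suppose that $\hat f^T$ or $\hat f^P$ has risk $O(t_\epsilon^{2-r}\log^b(1/\epsilon))$ at $f$ in both $\Psi[0]$ and $\Psi[\tau]$. Then so has $\hat f^H$.*

**Proof:** Let $N_n=\lceil2^{nr}(n+1)^b\rceil$. By Proposition 1 and the inequality $D^P_f\le D^T_f$, we have $D^P_f(2^{-n})=O(4^{-n}N_n)$ in both bases. Then (2) gives $N_f(2^{-n})=O(N_n)$. By (5), there is an integer $C$ such that $\operatorname{dist}(f,\Sigma_{CN_n})^2=O(4^{-n}N_n)$. Proposition 3 now yields, in both bases,

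$$V(\lambda):=\sum_I\min(\beta_I^2,\lambda^2)=O(\lambda^{2-r}\log^b(1/\lambda)).$$

Since $D^H_f(\lambda)\le D^P_f(\lambda)+V(\lambda)$ and $\lambda^2|K^H_\lambda(\beta)|\le V(\lambda)$, Proposition 1 concludes. □

For example, take $u+v$ from Theorem 3, with $L_n=\lfloor2sj_n\rfloor$. The hard tree rule estimates it at the rate $t_\epsilon^{2-r}$ in $\Psi[0]$. In $\Psi[1/3]$, it attains none of the rates $t_\epsilon^{2-r}\log^b(1/\epsilon)$ with $b<1-r/2$.

## References

[Aldroubi et al., 2010] Aldroubi, A., Cabrelli, C., Heil, C., Kornelson, K., and Molter, U. (2010). Invariance of a shift-invariant space. *J. Fourier Anal. Appl.*, 16:60–75.

[Autin, 2008] Autin, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.*, 2:412–431.

[Autin et al., 2011] Autin, F., Freyermuth, J.-M., and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electron. J. Stat.*, 5:829–855.

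[Autin et al., 2004] Autin, F., Picard, D., and Rivoirard, V. (2004). Maxiset comparisons of procedures, application to choosing priors in a Bayesian nonparametric setting. Prépublication 931, Laboratoire de Probabilités et Modèles Aléatoires, Paris.

[Cohen et al., 2001] Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, 11:167–191.

[Coifman and Donoho, 1995] Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, pages 125–150. Springer.

[Daubechies, 1992] Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

[DeVore, 1998] DeVore, R. (1998). Nonlinear approximation. *Acta Numerica*, 7:51–150.

[Garnett and Jones, 1982] Garnett, J. B. and Jones, P. W. (1982). BMO from dyadic BMO. *Pacific J. Math.*, 99:351–371.

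[Jaffard, 2005] Jaffard, S. (2005). Beyond Besov spaces, part 2: oscillation spaces. *Constr. Approx.*, 21:29–61.

[Kerkyacharian and Picard, 2000] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9:283–344.

[Mei, 2003] Mei, T. (2003). BMO is the intersection of two translates of dyadic BMO. *C. R. Math. Acad. Sci. Paris*, 336:1003–1006.
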